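\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Sharp Sample Complexity of the Restricted Quasiconvexity Isometry Property for Symmetric $\alpha$-Stable Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rows a matrix with $N$ columns and independent symmetric $\alpha$-stable entries needs in order to satisfy the Restricted Quasiconvexity Isometry Property (RQIP) on $k$-sparse vectors, for every moment order $0<p<\alpha<2$. Our upper and lower bounds match in $N$, $k$, the distortion and the failure probability, up to factors depending only on $\alpha$ and $p$. Put $\beta=p/(\alpha-p)$. At fixed distortion and confidence, the answer is $k(N/k)^\beta$ for $p<\alpha/2$, $N\log(ek)$ for $p=\alpha/2$, and $N^\beta$ for $p>\alpha/2$. The previous sufficient condition, stated for $\alpha<1$, was of order at least $(eN/k)^{2\beta k}$. We also find the exact asymptotic threshold, including its constant, or the limiting success probability when there is no sharp threshold. The proofs rest on a uniform expansion of the empirical $p$-th moment that isolates the largest entry of each column.
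\end{abstract}

\section{Introduction}

The Restricted Isometry Property (RIP) of Cand\`es and Tao \cite{CT} asks that a matrix $\Omega\in\RR^{M\times N}$ nearly preserve the Euclidean length of each vector with at most $k$ non-zero coordinates. It is a standard route to recovery guarantees in compressed sensing. For normalized sub-Gaussian matrices it holds once $M$ is of order $k\log(eN/k)$; see \cite{FR}.

For symmetric $\alpha$-stable ($S\alpha S$) entries with $\alpha<2$ the variance is infinite, and one compares a fractional moment of $\Omega x$ with $\norm{x}_\alpha$ instead. Following work of Otero and Arce \cite{OA} on $1\le\alpha\le2$, Krishnan \cite{K} introduced the $(\delta,k)$-\emph{Restricted Quasiconvexity Isometry Property} (RQIP) for $\alpha<1$. It requires that
\begin{equation}\label{eq:rqip}
(1-\delta)C_{\alpha,p}(\gamma\norm{x}_\alpha)^p\le\frac1M\sum_{i=1}^M|(\Omega x)_i|^p\le(1+\delta)C_{\alpha,p}(\gamma\norm{x}_\alpha)^p
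\end{equation}
for all $k$-sparse $x$. Here $0<p<\alpha$, $\gamma$ is the scale of the entries, and $C_{\alpha,p}$ is the $p$-th absolute moment of a standard $S\alpha S$ variable. The main theorem of \cite{K} states that a matrix with independent and identically distributed (i.i.d.) $S\alpha S(\gamma)$ entries has this property with probability at least $1-\eta$ if
\begin{equation}\label{eq:old}
M\ge\left(\frac{C^k}{\eta\,\delta^{k/p}}\Big(\frac{eN}{k}\Big)^k\right)^{\beta/c_0},\qquad \beta=\frac{p}{\alpha-p},\quad 0<c_0<\frac12 .
\end{equation}
No necessary condition is proved there, but it is suggested that the dependence on $N$ may not be improvable without stronger concentration estimates.

Several neighbouring problems are better understood. Johnson and Schechtman \cite{JS} and Pisier \cite{P} constructed almost isometric embeddings of $\ell_\alpha^N$ from modifications of stable vectors. Friedland and Gu\'edon \cite{FG} proved that Pisier's operator satisfies an inequality of the type \eqref{eq:rqip} with $O(k\log(eN/k))$ rows, for fixed $\delta$, $2\alpha/(\alpha+2)<p<\alpha$ and $p\le1$. That operator replaces the random weights in the series representation of a stable vector by deterministic ones, so its entries are neither stable nor independent. For the Euclidean RIP and columns with polynomial tails of order greater than four, Gu\'edon et al.\ \cite{GLPT} obtained conditions involving a power of $N/k$. Ramanan and Xie \cite{RX} proved Fr\'echet and stable limit laws for the $r\to p$ norms, $r,p\ge1$, of square symmetric heavy-tailed matrices. As in Soshnikov's work on eigenvalues \cite{So}, these limits come from the largest entries.

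In this paper we find the sample complexity of \eqref{eq:rqip} for the i.i.d.\ stable ensemble, for all $0<p<\alpha<2$. Put $D=k\log(eN/k)+\log(1/\eta)$. Theorem~\ref{thm:main} shows that, up to factors depending only on $\alpha$ and $p$, the number of rows needed is
\begin{equation}\label{eq:answer}
\begin{cases}
\delta^{-1-\beta}\big[(N/\eta)^\beta+k(N/k)^\beta\big]+\delta^{-2}D, & p<\alpha/2,\\[3pt]
\delta^{-2}\big[N/\eta+N\log(ek)+D\log(e/\delta)\big], & p=\alpha/2,\\[3pt]
\delta^{-1-\beta}(N/\eta)^\beta, & p>\alpha/2.
\end{cases}
\end{equation}
Sufficiency holds for all $\delta,\eta\in(0,1)$. Necessity holds for all $\delta\in(0,1)$ and all $\eta\le\eta_0(\alpha,p)$. Thus a power of $N$ is unavoidable, but its exponent does not grow with $k$, and the exponential dependence on $k$ in \eqref{eq:old} disappears. Theorem~\ref{thm:limit} gives the exact asymptotics at fixed $\delta$.

The proof has three ingredients: (i) a uniform estimate showing that, once the largest entry of each column is removed, large measurements contribute little; (ii) a chaining argument in which each increment is truncated at its own scale; and (iii) a lower bound on the fluctuations, based on Sudakov minoration for Bernoulli processes. Separating large from moderate measurements is a familiar strategy in covariance estimation (see \cite{GLPT} and its references). Chaining with scale-dependent truncation is classical in empirical process theory \cite{O}, and optimizing over a sparse array of extreme entries appears in \cite{RX}. We do not use the main theorem of \cite{K}. Its proof applies a fixed-vector estimate to a residual that depends on $x$, and the arguments below supply the uniformity needed at that step.

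\section{Preliminaries}

We fix the definition and notation, and then prove the covering, order statistics and concentration lemmas used in Section~\ref{sec:main}.

Let $X$ be standard $S\alpha S$, so that $\EE e^{itX}=e^{-|t|^\alpha}$, and let $S\alpha S(\gamma)$ be the law of $\gamma X$. Write $\mu=C_{\alpha,p}=\EE|X|^p$.

\begin{definition}[RQIP \cite{K}]
Fix $0<p<\alpha<2$, $\gamma>0$ and $\delta\in(0,1)$. A matrix $\Omega\in\RR^{M\times N}$ has the $(\delta,k)$-RQIP if \eqref{eq:rqip} holds whenever $\norm{x}_0\le k$.
\end{definition}

As in the main theorem of \cite{K}, $p$ is fixed and the normalizing constant is $\mu$. We keep the name RQIP also when $\alpha\ge1$. From now on $1\le k\le N$, $\eta\in(0,1)$, and $\Omega=(\omega_{ij})$ has i.i.d.\ $S\alpha S(\gamma)$ entries. By scaling we take $\gamma=1$. Set
\[
S=\{x:\norm{x}_0\le k,\ \norm{x}_\alpha=1\},\qquad F(x)=\norm{\Omega x}_p^p,\qquad \Delta=\sup_{x\in S}|F(x)-\mu M|.
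\]
Then RQIP is the event $\{\Delta\le\delta\mu M\}$. For $x\in S$, the coordinates of $\Omega x$ are i.i.d.\ copies of $X$.

The letters $C,c$ denote positive constants that depend only on $\alpha,p$ and may change from line to line. Subscripts, as in $C_\varepsilon$, indicate further dependence, and $\asymp$ means equality up to such constants. We use the standard facts \cite{ST} that $X$ has a positive density and that
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^\alpha\,\PP(|X|>t)=\kappa_\alpha:=\frac2\pi\,\Gamma(\alpha)\sin\frac{\pi\alpha}{2}.
\end{equation}
In particular $\PP(|X|>t)\asymp\min(1,t^{-\alpha})$ for $t>0$.

Put $q=\alpha/p$, $q'=q/(q-1)$ and $r=\min(p,1)$. Then $q'=1+\beta$, $\beta/q'=1/q$ and $pq'=\alpha\beta$. For $b>0$ define
\[
d=k\log\frac{eN}{k},\qquad D=d+\log\frac1\eta,\qquad \Psi_b=\Big(\frac N\eta\Big)^b+\sum_{j=1}^k\Big(\frac Nj\Big)^b,\qquad\Psi=\Psi_\beta .
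\]
We have
\begin{equation}\label{eq:psi}
k\le d\le N,\qquad D\le C\Psi,\qquad \Psi_{b/2}\le(2k\Psi_b)^{1/2},\qquad \Psi_b\le C_b(N/\eta)^b\ \text{ if } b>1,
\end{equation}
where the third inequality is Cauchy--Schwarz. For $u\ge1$ and $\delta\in(0,1)$, let
\[
g(u)=\begin{cases}u^{1/2},&q>2,\\ (u\log(eu))^{1/2},&q=2,\\ u^{1/q},&q<2,\end{cases}
\qquad\qquad
h(\delta)=\begin{cases}\delta^{-2},&q>2,\\ \delta^{-2}\log(e/\delta),&q=2,\\ \delta^{-q'},&q<2.\end{cases}
\]
Set $\rho(u)=g(u)/u$ for $u\ge1$ and $\rho(u)=1$ for $0<u<1$. The function $\rho$ is non-increasing, and $\rho(Ku)\ge\rho(u)/K$ for $K\ge1$. A direct computation gives
\begin{equation}\label{eq:inverse}
\min\{u:\rho(u)\le\delta\}\asymp h(\delta)\asymp h(\delta/2).
\end{equation}
With $V(t)=\EE\min(|X|^p,t)^2$, integration of the tail gives
\begin{equation}\label{eq:V}
u\,V(u^{1/q})\asymp g(u)^2\quad\text{and}\quad g(u)\ge u^{1/q}\qquad(u\ge1).
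\end{equation}
The two scales that govern $\Delta$ are
\[
\Theta=M^{1/q}\Psi^{1/q'}\qquad\text{and}\qquad G=M\rho(M/D).
\]
When $M\ge D$ we truncate at $\tau=(M/D)^{1/\alpha}$ and $T=\tau^p$. By \eqref{eq:V},
\begin{equation}\label{eq:DT}
MT^{1-q}=DT=M^{1/q}D^{1/q'}\le G .
\end{equation}
Finally, $[y]_t=\max(-t,\min(y,t))$ denotes clipping at level $t$.

\begin{lemma}[Nets Preserving the Support]\label{lem:net}
There are sets $\cN_\ell\subset S$, $\ell\ge1$, with $\log|\cN_\ell|\le C\ell d$ and the following property. If $x\in S$ is supported in a $k$-element set $I$, then some $x^\ell\in\cN_\ell$ is supported in $I$ and satisfies $\norm{x-x^\ell}_\alpha\le2^{-\ell}$.
\end{lemma}

\begin{proof}
This is the usual volume argument, as in \cite{FG,K}. With $a=\min(\alpha,1)$, the function $\norm{\cdot}_\alpha^a$ is subadditive. Take a maximal $2^{-\ell}$-separated subset of the unit sphere of $\RR^I$. The open balls of radius $2^{-\ell-1/a}$ about its points are disjoint and lie in the ball of radius $2^{1/a}$. Hence it has at most $2^{(\ell+2/a)k}$ points. Take the union over the $\binom Nk\le e^d$ sets $I$.
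\end{proof}

For each $x\in S$ we use the same $I$ for all $\ell$, so all differences among $x,x^1,x^2,\dots$ are $k$-sparse. If $x,y\in S$ are distinct, $x-y$ is $k$-sparse and $z=(x-y)/\norm{x-y}_\alpha$, then $z\in S$ and
\begin{equation}\label{eq:incr}
\big||v^Tx|^p-|v^Ty|^p\big|\le2\norm{x-y}_\alpha^r\,\max\big(|v^Tx|,|v^Ty|,|v^Tz|\big)^p\qquad(v\in\RR^N).
\end{equation}
This follows from subadditivity if $p\le1$ and from the mean value theorem if $1<p<2$.

The next lemma is a variant of a standard bound; compare \cite[Lemma 4.4]{GLPT}.

\begin{lemma}[Order Statistics]\label{lem:order}
Let $Y_1,\dots,Y_n\ge0$ be independent, with $\PP(Y_j>t)\le1/t$ for all $t>0$. Let $Y_1^*\ge\dots\ge Y_n^*$ be their rearrangement. There is a function $R\ge1$ of $Y_1,\dots,Y_n$ such that $\PP(R>t)\le1/t$ for all $t>0$ and
\[
Y_j^*\le\frac{2en}{j}R^{1/j}\qquad(1\le j\le n).
\]
If $n=N$ and $b>0$, then $\sum_{j\le k}(Y_j^*)^b\le C_b\Psi_b$ with probability at least $1-\eta$.
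\end{lemma}

\begin{proof}
Let $R=\max\{1,\max_j(jY_j^*/(2en))^j\}$. Since $\PP(Y_j^*>y)\le\binom nj y^{-j}\le(en/(jy))^j$, we get $\PP(R>t)\le\sum_j2^{-j}/t\le1/t$ for $t\ge1$.

On $\{R\le1/\eta\}$ it remains to bound $\sum_{j\le k}(N/j)^b\eta^{-b/j}$. The term $j=1$ equals $(N/\eta)^b$. Each term with $j\ge\log(1/\eta)$ is at most $(eN/j)^b$. The other terms sum to at most $N^b\eta^{-b/2}\log(1/\eta)\le C_b(N/\eta)^b$.
\end{proof}

Write $\Omega=A+B$, where $B$ keeps the entry of largest modulus in each column and is zero elsewhere. Let $a_1>\dots>a_N$ be the moduli of these entries, and let $i_1,\dots,i_N$ be their rows. By exchangeability within columns, the $i_j$ are i.i.d.\ uniform on $\{1,\dots,M\}$ and independent of $(a_j)$. Let $J$ be the set of $j\le k$ with $i_j\notin\{i_1,\dots,i_{j-1}\}$, and put
\[
\Lambda=\sup_{x\in S}\norm{Bx}_p^p,\qquad L=\Big(\sum_{j\le k}a_j^{\alpha\beta}\Big)^{1/q'},\qquad L'=\Big(\sum_{j\in J}a_j^{\alpha\beta}\Big)^{1/q'}.
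\]

\begin{lemma}[The Column Maxima]\label{lem:max}\hfill
\begin{enumerate}
\item[(a)] We have $L'\le\Lambda$ and $L'\le2\sup_SF$. If $p\le1$, then $\Lambda\le L$.
\item[(b)] $\PP(\Lambda\le C\Theta)\ge1-\eta$.
\item[(c)] If $M\ge k$ and $\eta\le1/100$, then $\PP(L'\ge c\Theta)\ge6\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Relabel the columns so that $a_j$ lies in column $j$. For $x\in S$, the vector $(|x_j|^p)_j$ has unit $\ell_q$ norm. By the equality case of H\"older's inequality, some $x\in S$ supported on $J$ satisfies $\sum_{j\in J}a_j^p|x_j|^p=L'$. The rows $i_j$, $j\in J$, are distinct, so $\norm{Bx}_p^p=L'$.

Let $\tilde x$ be obtained from this $x$ by giving its coordinates independent random signs. For fixed $\Omega$ and $j\in J$, we have $|(\Omega\tilde x)_{i_j}|\ge a_j|x_j|$ with probability at least $1/2$. Hence the average of $F(\tilde x)$ is at least $L'/2$.

If $p\le1$, then $\norm{Bx}_p^p\le\sum_ja_j^p|x_j|^p\le L$ for every $x\in S$.

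(b) Apply Lemma~\ref{lem:order} to $Y_j=\max_i|\omega_{ij}|^\alpha/(CM)$. If $p\le1$, the choice $b=\beta$ gives $L\le C\Theta$. If $p>1$, let $\alpha'=\alpha/(\alpha-1)$ and $b=1/(\alpha-1)>1$. Then H\"older's inequality and \eqref{eq:psi} give
\[
\Lambda^{1/p}\le\sup_{x\in S}\norm{Bx}_1\le\Big(\sum_{j\le k}a_j^{\alpha'}\Big)^{1/\alpha'}\le C(MN/\eta)^{1/\alpha}\le C\Theta^{1/p}.
\]

(c) By \eqref{eq:tail}, $\PP(|X|^\alpha>c/v)\ge v$ for $0<v\le3/4$. Take $v=3w/(2m)$ and use $1-e^{-3w/2}\ge w$ on $(0,1/2]$. For $m$ independent copies of $X$ this gives
\begin{equation}\label{eq:quantile}
\PP\Big(\max_{i\le m}|X_i|^\alpha>cm/w\Big)\ge w\qquad(0<w\le1/2).
\end{equation}
If $(N/\eta)^\beta\ge\Psi/2$, use $L'\ge a_1^p$ and \eqref{eq:quantile} with $m=MN$ and $w=6\eta$.

Otherwise $k\ge2$ and $\Psi\le CN^\beta\sum_{j\le k/2}j^{-\beta}$. Fix $j\le k/2$ and apply \eqref{eq:quantile} to each column with $w=j/N$. A binomial variable with parameters $N$ and $j/N$ has median $j$, so $\PP(a_j^\alpha>cMN/j)\ge1/2$. Independently, $\PP(j\in J)=(1-1/M)^{j-1}\ge1/e$. Hence
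\[
\frac{\sum_{j\le k/2}j^{-\beta}\,\mathbf 1\{j\in J,\ a_j^\alpha>cMN/j\}}{\sum_{j\le k/2}j^{-\beta}}
\]
takes values in $[0,1]$ and has mean at least $1/(2e)$. It is therefore at least $1/(4e)$ with probability at least $1/(4e)>6\eta$. On that event $L'\ge c\Theta$.
\end{proof}

The next lemma is the main estimate. The arbitrarily small factor in front of $\Theta$ comes from the fact that the second largest entry of a column has twice the tail exponent of the largest.

\begin{lemma}[Large Measurements after Removing the Maxima]\label{lem:rest}
Let $M\ge D$. With probability at least $1-2\eta$, for every $\varepsilon>0$,
\[
W:=\sup_{x\in S}\sum_{i=1}^M\big(|(Ax)_i|^p-T\big)_+\le\varepsilon\Theta+C_\varepsilon G .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\tau/2$, $b=r/(\alpha-r)$ and $Q=M^{r/\alpha}(D+\Psi_{b/2})^{1-r/\alpha}$. Note that $M\tau^{r-\alpha}=D\tau^r\le Q$.

\step{Step 1: Large summands.}
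Apply Lemma~\ref{lem:order} with $n=M$ inside each column. This gives independent $R_1,\dots,R_N\ge1$ with $\PP(R_j>t)\le1/t$, such that the $i$-th largest modulus in column $j$ is at most $(CM/i)^{1/\alpha}R_j^{1/(\alpha i)}$. Only the ranks $i\ge2$ occur in $A$. We claim that
\begin{equation}\label{eq:column}
\sum_i(|A_{ij}|-t)_+^r\le CMt^{r-\alpha}+CM^{r/\alpha}R_j^{r/(2\alpha)}\qquad\text{for all }t>0 .
\end{equation}
An entry of rank $i>\log R_j$ has modulus at most $(eCM/i)^{1/\alpha}$, so it contributes only if $i\le eCMt^{-\alpha}$. Since $r<\alpha$, summing over these ranks gives the first term. The ranks $2\le i\le\log R_j$ contribute at most
\[
(CM)^{r/\alpha}\big(R_j^{r/(2\alpha)}+R_j^{r/(3\alpha)}\log R_j\big),
\]
which gives the second.

For $x\in S$, use \eqref{eq:column} with $t=\sigma/|x_j|$, multiply by $|x_j|^r$, and sum over the support of $x$. H\"older's inequality and the last assertion of Lemma~\ref{lem:order} show that, with probability at least $1-\eta$, every $x\in S$ satisfies
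\begin{equation}\label{eq:large}
\sum_{i,j}(|A_{ij}x_j|-\sigma)_+^r\le CM\sigma^{r-\alpha}+CM^{r/\alpha}\Big(\sum_{j\le k}(R_j^*)^{b/2}\Big)^{1-r/\alpha}\le CQ .
\end{equation}

\step{Step 2: Clipped summands.}
Fix $x\in S$. Let $\zeta_{ij}=[\omega_{ij}x_j]_\sigma/\sigma$ and $z_i=\sum_j\zeta_{ij}$. The $\zeta_{ij}$ are independent, symmetric and bounded by one. Since $\alpha<2$, the tail bound gives $\EE\zeta_{ij}^2\le C|x_j|^\alpha\sigma^{-\alpha}$. Using $\cosh t\le1+t^2$ on $[-1,1]$, we obtain
\[
\EE\prod_i\cosh z_i=\prod_{i,j}\EE\cosh\zeta_{ij}\le\exp(CM\sigma^{-\alpha})\le e^{CD}.
\]
For $|t|\ge1$ we have $(|t|-1)^r\le|t|\le3\log\cosh t$. By Markov's inequality and a union bound, with probability at least $1-e^{-D}\ge1-\eta$,
\begin{equation}\label{eq:small}
\sum_i(|z_i|-1)_+^r\le CD\qquad\text{for all }x\in\cN_1 .
\end{equation}

\step{Step 3: From the net to all sparse vectors.}
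The matrices $A$ and $B$ have disjoint supports, so
\[
A_{ij}x_j=[\omega_{ij}x_j]_\sigma+\big(A_{ij}x_j-[A_{ij}x_j]_\sigma\big)-[B_{ij}x_j]_\sigma .
\]
At most $k$ of the products $B_{ij}x_j$ are non-zero. By \eqref{eq:large}, \eqref{eq:small} and subadditivity of $t\mapsto t^r$,
\[
\sum_i(|(Ax)_i|-\sigma)_+^r\le CD\sigma^r+CQ+k\sigma^r\le CQ\qquad(x\in\cN_1).
\]
Let $E=\sup_{x\in S}\sum_i(|(Ax)_i|-\tau)_+^r$, which is finite. Every $x\in S$ can be written as $x^1+ty$ with $y\in S$ and $0\le t\le1/2$. Since $\tau=\sigma+\tau/2$,
\[
(|(Ax)_i|-\tau)_+\le(|(Ax^1)_i|-\sigma)_++\tfrac12(|(Ay)_i|-\tau)_+ .
\]
Thus $E\le CQ+2^{-r}E$, and so $E\le CQ$.

\step{Step 4: Comparison with $\Theta$ and $G$.}
If $p\le1$, then $b=\beta$ and $W\le E$. By \eqref{eq:psi}, $D+\Psi_{\beta/2}\le C(D\Psi)^{1/2}$. Hence \eqref{eq:DT} gives $W\le C(G\Theta)^{1/2}$.

If $p>1$, then $r=1$ and $(t^p-\tau^p)_+\le(t-\tau)_+^p+p\tau^{p-1}(t-\tau)_+$ for $t\ge0$. Since $\tau\le Q$, it follows that $W\le E^p+p\tau^{p-1}E\le CQ^p$. Now $b=1/(\alpha-1)>1$, so \eqref{eq:psi} gives $D+\Psi_{b/2}\le C(N/\eta)^{(1+b)/2}$. Also $(1+b)(1-1/\alpha)=1$. Therefore
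\[
W\le CM^{1/q}(N/\eta)^{p/2}\le C\,\Theta^{\alpha/2}G^{1-\alpha/2},
\]
because $\Theta\ge(MN/\eta)^{1/q}$ and $G\ge M^{1/q}$. In both cases Young's inequality finishes the proof.
\end{proof}

Define $H(x)=\sum_i(|(\Omega x)_i|^p-T)_+$ and $H^*=\sup_{x\in S}H(x)$.

\begin{lemma}[Concentration of Truncated Moments]\label{lem:chain}
Let $M\ge D$. With probability at least $1-\eta$, for all $x\in S$ and $m\ge1$,
\begin{align}
|F(x^m)-H(x^m)-\mu M|&\le CmG,\label{eq:netpoint}\\
|F(x)-F(x^m)|&\le Cm2^{-rm}(G+H^*).\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_M$ be i.i.d.\ with $\PP(|\xi_1|>t)\le3\PP(|X|^p>t)$ for all $t>0$. Then $\EE[\xi_1]_T^2\le3V(T)$ and $\EE|\xi_1-[\xi_1]_T|\le CT^{1-q}$. For $s\ge1$, Bernstein's inequality, \eqref{eq:V} and \eqref{eq:DT} give
\begin{equation}\label{eq:bern}
\Big|\sum_i[\xi_i]_T-M\EE\xi_1\Big|\le C\Big(\sqrt{sDMV(T)}+sDT+MT^{1-q}\Big)\le CsG
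\end{equation}
with probability at least $1-2e^{-sD}$.

For each $\ell\ge1$ we apply this to two families. The first is $\xi_i=|(\Omega y)_i|^p$ with $y\in\cN_\ell$. The second is
\[
\xi_i=\frac{|(\Omega y')_i|^p-|(\Omega y)_i|^p}{2\norm{y'-y}_\alpha^r},
\]
where $y\in\cN_\ell$, $y'\in\cN_{\ell+1}$, and $y'-y$ is non-zero and $k$-sparse. The second family satisfies the tail hypothesis by \eqref{eq:incr}. There are at most $e^{C\ell D}$ choices at level $\ell$. If $s$ is a sufficiently large constant multiple of $\ell$, then all the inequalities \eqref{eq:bern}, over all levels, hold with probability at least $1-e^{-D}\ge1-\eta$.

The first family gives \eqref{eq:netpoint}. For the second, $\EE\xi_1=0$ because $y,y'\in S$, and $\sum_i|\xi_i-[\xi_i]_T|\le3H^*$ by \eqref{eq:incr}. Since $\norm{x^{\ell+1}-x^\ell}_\alpha\le C2^{-\ell}$, we get
\[
|F(x^{\ell+1})-F(x^\ell)|\le C2^{-r\ell}(\ell G+H^*).
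\]
Summing over $\ell\ge m$ and using the continuity of $F$ proves \eqref{eq:chain}.
\end{proof}

\begin{proposition}[Uniform Expansion]\label{prop:exp}
Let $M\ge D$. With probability at least $1-4\eta$, we have $\Lambda\le C\Theta$ and, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:exp}
|\Delta-\Lambda|\le\sup_{x\in S}\Big|\,\norm{\Omega x}_p^p-\mu M-\norm{Bx}_p^p\,\Big|\le\varepsilon\Theta+C_\varepsilon G .
\end{equation}
\end{proposition}

\begin{proof}
The first inequality in \eqref{eq:exp} is the triangle inequality. For the second, work on the events of Lemmas~\ref{lem:max}(b), \ref{lem:rest} and \ref{lem:chain}. For all real $v,w$,
\[
\big|(|v+w|^p-T)_+-|w|^p\big|\le\varepsilon|w|^p+C_\varepsilon\big((|v|^p-T)_++T\,\mathbf 1\{w\ne0\}\big).
\]
This is immediate if $w=0$. Otherwise it follows from $||v+w|^p-|w|^p|\le\varepsilon|w|^p+C_\varepsilon|v|^p$. Take $v=(Ax)_i$ and $w=(Bx)_i$ and sum over $i$. Since $Bx$ has at most $k$ non-zero coordinates,
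\[
\big|H(x)-\norm{Bx}_p^p\big|\le\varepsilon\Lambda+C_\varepsilon(W+kT)\le C\varepsilon\Theta+C'_\varepsilon G\qquad(x\in S).
\]
Here we used \eqref{eq:DT}, and Lemma~\ref{lem:rest} with $\varepsilon/C_\varepsilon$ in place of $\varepsilon$. In particular $H^*\le C(\Theta+G)$.

By \eqref{eq:incr}, $|\norm{Bx}_p^p-\norm{Bx^m}_p^p|\le6\cdot2^{-rm}\Lambda$. Combine this with \eqref{eq:netpoint}, \eqref{eq:chain} and the last display at the point $x^m$. The result is
\[
\big|F(x)-\mu M-\norm{Bx}_p^p\big|\le C(\varepsilon+m2^{-rm})\Theta+(Cm+C'_\varepsilon)G .
\]
Choose $m$ with $m2^{-rm}\le\varepsilon$, and rescale $\varepsilon$.
\end{proof}

It remains to show that fluctuations of size $G$ do occur. Let $(\epsilon_i)$ be independent uniform signs. We use the following published results.
\begin{enumerate}
\item[(S)] \emph{Sudakov minoration} \cite[Section 6.4]{T}. If $v^1,\dots,v^n\in\RR^M$ have pairwise Euclidean distances at least $a$, and all their coordinates are bounded by $t$ in modulus, then $\EE\max_l\sum_i\epsilon_iv^l_i\ge c\min(a\sqrt{\log n},a^2/t)$.
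\item[(C)] \emph{Contraction and moment comparison} \cite[Theorems 4.12 and 4.7]{LT}. For any $v^1,\dots,v^n\in\RR^M$ and $Y=\max_l|\sum_i\epsilon_iv_i^l|$, we have $\EE\max_l|\sum_i\epsilon_i[v_i^l]_t|\le2\EE Y$ and $\EE Y^2\le C(\EE Y)^2$.
\item[(P)] \emph{Packing} \cite[Lemma 10.12]{FR}. For $1\le m<N$, there are at least $(N/(4m))^{m/2}$ subsets of $\{1,\dots,N\}$ of size $m$ whose pairwise intersections have size less than $m/2$.
\end{enumerate}

\begin{lemma}[Lower Bound on the Fluctuations]\label{lem:fluct}
There is $\eta_0=\eta_0(\alpha,p)>0$ such that $\PP(\Delta\ge cG)>\eta$ for all $M\ge1$ and $\eta\le\eta_0$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be an independent copy of $\Omega$. Put
\[
\xi_i(x)=|(\Omega x)_i|^p-|(\Omega'x)_i|^p,\qquad Z=\sup_{x\in S}\Big|\sum_i\xi_i(x)\Big| .
\]
Then $\PP(Z\ge2t)\le2\PP(\Delta\ge t)$. Exchanging rows of $\Omega$ and $\Omega'$ shows that the processes $(\xi_i(x))$ and $(\epsilon_i\xi_i(x))$ have the same law. Set $u=\max(M/D,8^q)$ and $s=M/u\le\min(M,D)$. Since $sg(u)=M\rho(u)\ge cG$, it suffices to prove
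\begin{equation}\label{eq:goal}
\PP\big(Z\ge c\,s\,g(u)\big)>2\eta .
\end{equation}
Increasing functions of $|X|$ are non-negatively correlated, so for each $K>0$,
\begin{equation}\label{eq:assoc}
\EE\big[\min(|X|^p,t)^2\,\mathbf 1\{|X|\ge K\}\big]\ge\PP(|X|\ge K)\,V(t).
\end{equation}

\step{Case 1: $s\le2\log(1/\eta)$.}
Fix $x\in S$ and write $\xi_i=\xi_i(x)$. Consider a block of $m$ rows, and let $t=m^{1/q}$. On the event $|(\Omega'x)_i|\le1$, $|(\Omega x)_i|^p\ge2$, we have $\xi_i\ge|(\Omega x)_i|^p/2$. So \eqref{eq:assoc} gives $\EE[\xi_i]_t^2\ge cV(t)$. By \eqref{eq:V}, the sum $Y=\sum_{i\le m}[\xi_i]_t^2$ satisfies
\[
\EE Y\ge cg(m)^2\ge ct^2,\qquad \EE Y^2\le(\EE Y)^2+t^2\EE Y\le C(\EE Y)^2 .
\]
By the Paley--Zygmund inequality, $\sum_{i\le m}\xi_i^2\ge cg(m)^2$ with probability at least $c$. Apply Paley--Zygmund again, to $(\sum_{i\le m}\epsilon_i\xi_i)^2$ with the $\xi_i$ fixed, and use symmetry. This gives a constant $c_*\in(0,1/2)$, independent of $m$, with
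\[
\PP\Big(\sum_{i\le m}\xi_i\ge cg(m)\Big)\ge c_* .
\]

Let $c_1=1/(4\log(1/c_*))$. Partition the rows into $n=\lceil c_1s\rceil\le M$ blocks, each of size at least $\lfloor M/n\rfloor$. With probability at least $c_*^n\ge c_*\sqrt\eta$, every block satisfies the preceding bound. In that event
\[
Z\ge cn\,g(\lfloor M/n\rfloor)\ge cM\rho(M/n)\ge cM\rho(u).
\]
Since $c_*\sqrt\eta>2\eta$ when $\eta_0$ is small, \eqref{eq:goal} follows.

\step{Case 2: $s>2\log(1/\eta)$.}
Now $N\ge d\ge D/2\ge s/2$, and we may assume that $s$ exceeds any fixed constant by decreasing $\eta_0$. Apply (P) with $m=\min(k,\lfloor N/8\rfloor)$ and normalize the indicator vectors. This gives at least $e^{cd}$ vectors $m^{-1/\alpha}\mathbf 1_I$ in $S$.

Let $x,y$ be two of them, and let $t=u^{1/q}\ge8$. We can write
\[
(\Omega x)_i=X_1+X_0,\qquad(\Omega y)_i=X_2+X_0,
\]
where $X_0,X_1,X_2$ are independent $S\alpha S$ variables of scale at most one, and $X_1$ has scale at least $2^{-1/\alpha}$. Consider the event that $X_0$, $X_2$ and the three corresponding variables for $\Omega'$ all lie in $[-1,1]$. It is independent of $X_1$ and has probability at least $\PP(|X|\le1)^5$. On this event $|\xi_i(y)|\le4$. If in addition $|X_1|\ge K$, for a large constant $K$, then $\xi_i(x)\ge|X_1|^p/2\ge8$, and hence
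\[
[\xi_i(x)]_t-[\xi_i(y)]_t\ge\tfrac14\min(|X_1|^p,t).
\]
By \eqref{eq:assoc} and \eqref{eq:V}, the sum $\sum_i([\xi_i(x)]_t-[\xi_i(y)]_t)^2$ has mean at least $cMV(t)\ge csg(u)^2$. Its terms are independent and lie in $[0,4g(u)^2]$. By Chernoff's bound, it is less than half its mean with probability at most $e^{-c_2s}$.

Keep $n=\lfloor e^{c_3s}\rfloor$ of the vectors, with $c_3\le c_2/4$ small enough that this many are available. With probability at least $1/2$, the $n$ clipped vectors $([\xi_i(x)]_t)_{i\le M}$ have pairwise distances at least $c\sqrt s\,g(u)$. On this event, (S), (C) and $t\le g(u)$ give
\[
\EE_\epsilon\max_x\Big|\sum_i\epsilon_i\xi_i(x)\Big|\ge csg(u),
\]
where the maximum is over the vectors kept. By the moment comparison in (C) and Paley--Zygmund, the maximum exceeds half of its conditional mean with conditional probability at least $c$. This proves \eqref{eq:goal} when $\eta_0$ is small.
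\end{proof}

\section{Proof of the Sharp RQIP Theorems}\label{sec:main}

Define
\[
M_*=\delta^{-1-\beta}\bigg[\Big(\frac N\eta\Big)^\beta+\sum_{j=1}^k\Big(\frac Nj\Big)^\beta\bigg]+h(\delta)\Big[k\log\frac{eN}{k}+\log\frac1\eta\Big]=\delta^{-q'}\Psi+h(\delta)D .
\]
Evaluating the sum for $\beta<1$, $\beta=1$ and $\beta>1$ shows that $M_*$ has the order given in \eqref{eq:answer}. In the last case one also uses $D\le C\Psi$.

\begin{theorem}[Sharp RQIP Theorem]\label{thm:main}
Let $0<p<\alpha<2$. There are $C,c,\eta_0>0$, depending only on $\alpha$ and $p$, such that the following holds. Let $\Omega\in\RR^{M\times N}$ have i.i.d.\ $S\alpha S(\gamma)$ entries, let $1\le k\le N$, and let $\delta,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M\ge CM_*$, then $\Omega$ has the $(\delta,k)$-RQIP with probability at least $1-\eta$.
\item[(b)] If $\eta\le\eta_0$ and $\Omega$ has the $(\delta,k)$-RQIP with probability at least $1-\eta$, then $M\ge cM_*$.
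\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.}
Replacing $\eta$ by $\eta/4$ changes $M_*$ by at most a constant factor, so it is enough to obtain probability $1-4\eta$. The hypothesis gives $M\ge D$. By Proposition~\ref{prop:exp}, with probability at least $1-4\eta$,
\[
\frac\Delta M\le C\,\frac{\Theta+G}{M}=C\Big(\frac\Psi M\Big)^{1/q'}+C\rho\Big(\frac MD\Big).
\]
By \eqref{eq:inverse}, this is at most $\delta\mu$ when $M$ is a large enough multiple of $M_*$. This proves (a).

\step{Step 2: Necessity when $\delta$ is bounded below.}
Take $\eta_0\le1/100$ small enough for Lemma~\ref{lem:fluct}, and assume the hypothesis of (b). Then $M\ge k$, since otherwise $\Omega$ always has a non-zero $k$-sparse vector in its kernel. By Lemma~\ref{lem:max}(c), the event $\{L'\ge c\Theta\}$ meets the RQIP event. On their intersection, Lemma~\ref{lem:max}(a) gives
\[
c\Theta\le L'\le2\sup_SF\le4\mu M .
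\]
Hence $M\ge c\Psi$. Since $D\le C\Psi$, this proves (b) for $\delta\ge\delta_0$, where $\delta_0=\delta_0(\alpha,p)$ is the constant chosen in the next step.

\step{Step 3: Necessity of the term $h(\delta)D$.}
By Lemma~\ref{lem:fluct}, the event $\{\Delta\ge cG\}$ meets the RQIP event. Therefore
\begin{equation}\label{eq:Gsmall}
\rho(M/D)=G/M\le C_1\delta
\end{equation}
for a constant $C_1\ge1$. Let $\delta<\delta_0:=1/(2C_1)$. Then $M\ge D$, and \eqref{eq:inverse} gives $M\ge c\,h(\delta)D$.

\step{Step 4: Necessity of the term $\delta^{-q'}\Psi$.}
Still let $\delta<\delta_0$. The RQIP event and the event of Proposition~\ref{prop:exp} hold together with probability at least $1-5\eta$. By Lemma~\ref{lem:max}, $\Lambda\ge c\Theta$ with probability at least $6\eta$. So the three events intersect. Taking $\varepsilon=c/2$ in \eqref{eq:exp} and using \eqref{eq:Gsmall}, we get
\[
\tfrac c2\,\Theta\le\delta\mu M+C_\varepsilon G\le C\delta M .
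\]
This means $M\ge c\,\delta^{-q'}\Psi$. Together with Step 3, it proves (b).
\end{proof}

Since $\varepsilon$ is arbitrary in \eqref{eq:exp}, the expansion also identifies the leading constant. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put
\[
M_0=\frac{(\kappa_\alpha N)^\beta}{(C_{\alpha,p}\,\delta)^{1+\beta}},\qquad s_k=\sum_{j=1}^kj^{-\beta}.
\]

\begin{theorem}[Exact Threshold and Limit Law]\label{thm:limit}
Fix $0<p<\alpha<2$, $\delta\in(0,1)$ and $\lambda\in(0,\infty)$. Let $N\to\infty$ and $k=k(N)\to k_\infty\in\mathbb N\cup\{\infty\}$. If $p<\alpha/2$, assume also that $k=o(N)$. Let $P_N$ be the probability that $\Omega$ has the $(\delta,k)$-RQIP.
\begin{enumerate}
\item[(a)] Suppose that $k_\infty=\infty$, $p\le\alpha/2$ and $M/(s_kM_0)\to\lambda$. Then $P_N\to1$ if $\lambda>1$, and $P_N\to0$ if $\lambda<1$.
\item[(b)] Suppose that $k_\infty<\infty$ or $p>\alpha/2$, and that $M/M_0\to\lambda$. Then
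\[
P_N\longrightarrow\PP\Big(\sum_{j=1}^{k_\infty}\Gamma_j^{-\beta}\le\lambda\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\delta$ and $\lambda$, and $o_P$, $O_P$ denote orders in probability. In both cases $M\asymp N^\beta s_k$.

\step{Step 1: Reduction to $\Lambda$.}
We first check that $d/M\to0$. If $k=o(N)$, this follows from $N^\beta s_k\ge k(N/k)^\beta$. Otherwise $\beta\ge1$ and $k\to\infty$, and it follows from $N^\beta s_k\ge N\log k$ and $d\le N$.

Thus, for each fixed $\eta$, we have $\Theta=O(M)$ and $G=o(M)$. In Proposition~\ref{prop:exp}, let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. This gives $\Delta=\Lambda+o_P(M)$.

\step{Step 2: Asymptotics of $L$.}
Let $f(t)=\PP(|X|>t)$ and $U_j=1-(1-f(a_j))^M$. These are the order statistics of $N$ independent uniform variables on $(0,1)$. For each $N$ we may therefore realize them as $U_j=\Gamma_j/\Gamma_{N+1}$. We have
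\[
\max\big(f(a_j),\,1-e^{-Mf(a_j)}\big)\le U_j\le Mf(a_j).
\]
Together with \eqref{eq:tail}, this gives, uniformly in $M$,
\begin{equation}\label{eq:aj}
a_j^\alpha\le\frac{CM}{U_j},\qquad\text{and}\qquad\frac{a_j^\alpha U_j}{\kappa_\alpha M}\to1\ \text{ as }U_j\to0 .
\end{equation}
Let $k'=k$ if $\beta<1$, and $k'=\min(k,\lceil N/\log N\rceil)$ otherwise. Then $k'=o(N)$ and $s_{k'}/s_k\to1$. In particular $U_{k'}\to0$ in probability. Use the second part of \eqref{eq:aj} for $j\le k'$ and the first part for $k'<j\le k$. Since $\Gamma_j/j\to1$ and $\inf_j\Gamma_j/j>0$ almost surely, we obtain
\begin{equation}\label{eq:L}
L^{q'}=(\kappa_\alpha MN)^\beta\Big(\sum_{j\le k}\Gamma_j^{-\beta}+o_P(s_k)\Big).
\end{equation}
In particular $L=O_P(M)$.

\step{Step 3: Maxima that share a row.}
For $j\le k$ we have $\PP(j\notin J)\le k/M$, and $J$ is independent of $(a_j)$. Hence $\EE[1-(L'/L)^{q'}]\le k/M\to0$, and so $\Lambda\ge L'=L-o_P(M)$. If $p\le1$, we also know that $\Lambda\le L$.

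Suppose that $p>1$. Then $\beta>1$, so $M\asymp N^\beta$ and $(MN)^{1/\alpha}\asymp M^{1/p}$. For fixed $m$, the rows $i_1,\dots,i_m$ are distinct with probability tending to one. On that event, split $B$ into its $m$ largest entries and the rest. Bound the first part by H\"older's inequality, and bound the second through the $\ell_1$ norm, as in Lemma~\ref{lem:max}(b). By \eqref{eq:aj},
\[
\Lambda^{1/p}\le L^{1/p}+\Big(\sum_{j>m}a_j^{\alpha'}\Big)^{1/\alpha'}\le L^{1/p}+C(M\Gamma_{N+1})^{1/\alpha}\Big(\sum_{j>m}\Gamma_j^{-1/(\alpha-1)}\Big)^{1/\alpha'} .
\]
The last series tends to zero almost surely as $m\to\infty$, because $\alpha<2$. Thus $\Lambda=L+o_P(M)$ for every $p<\alpha$.

\step{Step 4: Conclusion.}
Steps 1 and 3 and \eqref{eq:L} give
\[
\Big(\frac{\Delta}{\delta\mu M}\Big)^{q'}=\frac{M_0}{M}\sum_{j\le k}\Gamma_j^{-\beta}+o_P(1),
\]
and RQIP holds exactly when the left side is at most one.

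In case (a), $s_k\to\infty$. Hence $s_k^{-1}\sum_{j\le k}\Gamma_j^{-\beta}\to1$ almost surely, and the right side tends to $1/\lambda$ in probability.

In case (b), the right side converges in law to $\lambda^{-1}\sum_{j\le k_\infty}\Gamma_j^{-\beta}$, which is finite. This variable has no atoms, since $\Gamma_1$ is uniform on $(0,\Gamma_2)$ given $(\Gamma_j)_{j\ge2}$. The claim follows.
\end{proof}

The case relevant to compressed sensing is $p<\alpha/2$ with $1\ll k\ll N$. There Theorem~\ref{thm:limit} places the transition from failure to success at
\[
M=(1+o(1))\,\frac{\kappa_\alpha^\beta}{(1-\beta)(C_{\alpha,p}\,\delta)^{1+\beta}}\;k\Big(\frac Nk\Big)^\beta .
\]
For $p=\alpha/2$ and $k\to\infty$, the transition is at $\kappa_\alpha(C_{\alpha,p}\delta)^{-2}N\log k$. For $p>\alpha/2$ and $k\to\infty$ there is no sharp transition. The series in part (b) is then a positive stable variable of index $\alpha/p-1$, the same type of limit as in \cite{RX}.

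At fixed $\delta$ and small fixed $\eta$, RQIP can therefore be achieved with $M=o(N)$ if and only if $p<\alpha/2$ and $k=o(N)$. For no $0<p<\alpha<2$ does a bound $O(k\log(eN/k))$ hold for \eqref{eq:rqip}, even in the range $\alpha\ge1$ treated in \cite{OA}. Proposition~\ref{prop:exp} locates the obstruction in the largest entry of each column. This also explains why the ensemble of \cite{FG}, in which the largest jumps have deterministic sizes, needs fewer rows.

\end{document}
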